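# A Differentiable Exact Lagrangian and a Linearly Convergent Method of Multipliers for Generic Multiobjective Problems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex problems with $l$ objectives and finitely many inequality constraints, written with slack variables, on a compact subanalytic set. We show that a generic feasible problem has a vector-valued Lagrangian of class $C^{1,1}$, depending only on the objective and constraint values, whose efficient solutions are exactly those of the problem. Its critical points with small constraint residual are feasible. Here generic refers to an open dense set of $C^r$ data with $r\ge(l+1)2^{l+1}$, or to subanalytic data with right-hand side outside a set of lower dimension. For $l\ge3$ there is an open set of problems for which such a Lagrangian can be neither of class $C^2$ nor a sum of the objective and a differentiable function of the residual. For the same generic problems we give a method of multipliers with a fixed, sufficiently large penalty parameter. If its subproblems are solved globally, its best iterates converge linearly in residual and value, uniformly over the Pareto front. In contrast, on an open set of problems the ordinary augmented Lagrangian with parameter $c$ leaves a duality gap of order at least $1/c$.

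**Key words.** multiobjective optimization, nonlinear Lagrangian function, exact penalization, method of multipliers, genericity

**AMS subject classifications.** 90C29, 90C26, 90C46

## 1. Introduction and preliminaries

For problems with one objective, the augmented Lagrangian of Hestenes and Powell [12, 22] combines three properties. It is differentiable, it is exact for a finite penalty parameter, and its multiplier can be found by an iteration that converges linearly while that parameter stays fixed [3, 23]. Convexity is not needed, and the second-order conditions behind these facts hold generically [25].

For several objectives, Huang and Yang [15] introduced vector-valued Lagrangians that may depend nonlinearly on the objective values. They proved a strong duality inclusion. They also characterized, by a uniform stability condition, the case in which one penalty parameter retains every infimum point. Exact penalization by nonsmooth terms was developed further in [13, 17, 27], and other nonconvex duality schemes appear in [11, 14]. The differentiable augmented Lagrangian methods of [5, 6] add a common term to all objectives, and their convergence theory allows the penalty parameter to tend to infinity. To our knowledge, no construction has provided the three scalar properties for the whole Pareto front of a nonconvex problem.

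There are two obstacles. First, the multiplier changes along the front. Second, where two branches of the front cross, solutions with the same objective vector have different multipliers. We meet both with a *matrix multiplier that is a function of the objective vector*. For the generic problems of Theorem 2.2, assumed feasible, we prove the following.

(i) One $C^{1,1}$ function of the objective and constraint values is exact for all efficient and all weakly efficient solutions. Its critical points with small residual are feasible (Theorem 2.5).

(ii) A method of multipliers with fixed parameters, chosen large enough, works at every point of the front. With global subproblem solutions, the least residual after $k$ steps is at most $\sqrt{2l}\,(\kappa/c)^{k/l}$, where $c$ is the penalty parameter and $\kappa$ depends neither on $c$ nor on the point (Theorem 3.1). For continuous data, a second method needs only critical points of bounded value, and its residuals tend to zero (Theorem 3.3).

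We do not assume second-order sufficiency, strict complementarity, or uniqueness of scalarized solutions. We also show that the ingredients of the construction are needed. For $l\ge3$, on an open set of problems, $C^{1,1}$ cannot be replaced by $C^2$, and the nonlinearity in the objective proposed in [15] cannot be dispensed with (Theorem 5.1). Already for $l=2$, a multiplier common to all objectives leaves a duality gap on an open set of problems (Proposition 5.2).

Several ideas come from earlier work. Matrix multipliers are classical in convex vector duality [24]. Variable multipliers go back to Fletcher [10] (see also [7]), where they are functions of the decision variable built from derivatives of the data. For subanalytic data, the Lipschitz fields that we use are close to those of Mostowski [19] and Parusiński [20]. They are a tool here, and we prove their existence directly in the form we need. The determinant estimate in section 3 is adapted from online regression [2].

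We use componentwise inequalities, the Euclidean norm for vectors, and the Frobenius norm for matrices. Let $e=(1,\dots,1)\in R^l$ and $\Sigma=\{\lambda\in R^l_+:\lambda\cdot e=1\}$. The problem is

$$\text{(MOP)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g(x)\le0 .$$

Throughout, $X\subset R^n$ is compact, and $F=(f,g):X\to R^l\times R^m$ has bounded, lower semicontinuous components. The set $X$ is partitioned into finitely many $C^1$ submanifolds, called *strata*, on each of which $F$ is $C^1$. A box with its open faces is an example. Let $X_0$ be the feasible set, let $R$ bound all $|f_i|$ on $X$, and put

$$A(y)=\{z\in R^l:\ f(x)\le z,\ g(x)\le y\text{ for some }x\in X\}.$$

A point $x^*\in X_0$ is *efficient* if $x\in X_0$ and $f(x)\le f(x^*)$ imply $f(x)=f(x^*)$. Then $f(x^*)$ is an *efficient point*. The point $x^*$ is *weakly efficient* if no feasible point is strictly better in every objective. It is *strictly locally efficient* if no other feasible $x$ near $x^*$ satisfies $f(x)\le f(x^*)$.

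Let $p:R^l\times R^m\to R^l$ satisfy $p(z,0)=z$, which is property (B) of [15]. The associated *nonlinear Lagrangian* is

$$L(x,s)=p(f(x),y),\qquad y=g(x)+s,\qquad (x,s)\in X\times R^m_+. \tag{1}$$

We call $y$ the *residual*. Since $L=f$ when $y=0$, minimizing $L$ is a relaxation of (MOP). We call $L$ *exact* if its efficient solutions are precisely the pairs $(x,-g(x))$ with $x$ efficient for (MOP).

A set or map is *tame* if it is globally subanalytic [8]. This includes semialgebraic sets and maps, and analytic maps restricted to compact semialgebraic sets. For tame $X$ and $F$, tame strata as above always exist.

Section 2 constructs the exact Lagrangian, and section 3 treats the methods of multipliers. Genericity is proved in section 4, and the negative results in section 5.

## 2. Nonlinear Lagrangian functions and exact penalization

Let $w=(z,y)$ and $\nu=(\lambda,\mu)$ belong to $R^l\times R^m$. A point $x$ in a stratum $S$ is a *witness* for $(w,\nu)$ if

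$$d(\nu\cdot F)(x)=0\ \text{ on }T_xS,\qquad \nu_i\,(w_i-F_i(x))=0\quad(i=1,\dots,l+m). \tag{2}$$

No sign conditions are imposed. Let $\mathcal N(w)$ be the set of all $\nu$ for which $(w,\nu)$ has a witness. Let $\mathcal F_M$ be the class of maps $R^{l+m}\to R^{l\times m}$ whose supremum norm and Lipschitz constant are at most $M$.

**Definition 2.1.** *A map $\Lambda^*\in\mathcal F_K$, $K\ge1$, is a multiplier field if, for some $\delta\in(0,1]$,*

$$\mu=\Lambda^*(z,y)^T\lambda\qquad\text{whenever }|y|<\delta\text{ and }(\lambda,\mu)\in\mathcal N(z,y). \tag{3}$$

*We call* (MOP) *regular if it has a multiplier field.*

**Theorem 2.2.** *Let $X$ and its strata be tame.*

(i) *If $F$ is tame, there is a closed tame set $E\subset R^m$ of dimension less than $m$ such that the problem with constraints $g(x)-u\le0$ is regular for every $u\notin E$.*

(ii) *Let $B$ be a closed ball containing $X$ in its interior, and let $(l+1)2^{l+1}\le r\le\infty$. The maps $F$ for which* (MOP) *is regular contain an open dense subset of $C^r(B,R^{l+m})$.*

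The proof is given in section 4. **For the rest of this section and in section 3, we assume that $X_0\ne\emptyset$ and that (MOP) is regular, and we fix $\Lambda^*$, $K$, and $\delta$.**

**Lemma 2.3.** *If $|y|<\delta$ and $z\in A(y)$, there is $z'\in A(0)$ with*

$$|z'-z|\le K|y|,\qquad |z'-z-\Lambda^*(z,0)y|\le2K^2|y|^2 .$$

*Proof.* We use Bony's invariance theorem [4]. Let $\mathcal A$ be closed, and let $Y$ be a Lipschitz vector field on an open set $\Omega$. Suppose that $Y(w)\cdot\nu=0$ whenever $w\in\mathcal A\cap\Omega$ is a point of $\mathcal A$ nearest to $w+\nu$. Then every integral curve in $\Omega$ that starts in $\mathcal A$ stays in $\mathcal A$.

Take $\mathcal A=F(X)+R^{l+m}_+$, which is closed by compactness and lower semicontinuity. Take $\Omega=R^l\times\{\eta:|\eta|<\delta\}$ and $Y(w)=(\Lambda^*(w)y,-y)$. Suppose that $w=F(x)+\sigma$, $\sigma\ge0$, is nearest to $w+\nu$. Differentiating the squared distance along the stratum of $x$ and in the positive components of $\sigma$ gives (2). Hence $\nu\in\mathcal N(w)$, and $Y(w)\cdot\nu=0$ by (3).

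The integral curve from $(z,y)$ has the form $(\zeta(\tau),(1-\tau)y)$. It stays in $\Omega$ for $0\le\tau\le1$, so $z'=\zeta(1)\in A(0)$. Finally, $|\zeta(\tau)-z|\le K|y|$, and therefore $|\zeta'(\tau)-\Lambda^*(z,0)y|\le K(K+1)|y|^2$. Integration gives the estimates. $\square$

The function $z+\Lambda^*(z,0)y$ need not be differentiable. We smooth it at the scale of the residual, as is customary in extension theorems. Fix a smooth probability density $\varphi$ supported in the unit ball of $R^l$. For $\Lambda\in\mathcal F_M$ with columns $\Lambda^j$, and for $c>0$, define

$$p_{\Lambda,c}(z,y)=z+\sum_{j=1}^m y_j\int\Lambda^j(z+y_j\zeta,0)\varphi(\zeta)\,d\zeta+c|y|^2e. \tag{4}$$

**Lemma 2.4.** *The function $p=p_{\Lambda,c}$ has a Lipschitz derivative, and $p(z,0)=z$. There is $\gamma(M)$, independent of $\Lambda\in\mathcal F_M$ and of $c$, such that for all $w=(z,y)$,*

$$\big|p(w)-z-c|y|^2e\big|\le\gamma(M)|y|,\qquad \big|p(w)-z-\Lambda(z,0)y-c|y|^2e\big|\le\gamma(M)|y|^2. \tag{5}$$

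*Moreover, for $\lambda\in\Sigma$ and $(\hat\lambda,\hat\mu)=Dp(w)^T\lambda$,*

$$|\hat\lambda-\lambda|\le\gamma(M)|y|,\qquad |\hat\mu-\Lambda(w)^T\hat\lambda-2cy|\le\gamma(M)|y|. \tag{6}$$

*Proof.* For a bounded Lipschitz function $h$, put $q(z,t)=t\int h(z+t\zeta)\varphi(\zeta)\,d\zeta$. Then

$$\nabla_zq=-\int h(z+t\zeta)\nabla\varphi(\zeta)\,d\zeta,\qquad \partial_tq=\int h(z+t\zeta)\big[\varphi-\operatorname{div}(\zeta\varphi)\big](\zeta)\,d\zeta .$$

For smooth $h$ this is integration by parts, and the general case follows by uniform approximation. Both right-hand sides are Lipschitz in $(z,t)$. At $t=0$ they equal $0$ and $h(z)$, respectively.

Applying this to the entries of $\Lambda(\cdot,0)$ shows that $Dp$ is Lipschitz and that

$$D_zp=I+O(|y|),\qquad D_yp=\Lambda(z,0)+2c\,ey^T+O(|y|),$$

with constants independent of $c$. Since $\lambda\cdot e=1$ and $|\Lambda(w)-\Lambda(z,0)|\le M|y|$, we obtain (6). The estimates (5) follow directly from (4). $\square$

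Let $p$ be differentiable. We call $(x,s)$ *critical* for $L$, with weight $\lambda\in\Sigma$, if $x$ is a witness for $(w,Dp(w)^T\lambda)$ at $w=(f(x),y)$. This means that the derivative of $\lambda\cdot L$ vanishes along the stratum of $x$ and in the positive components of $s$. By Gordan's theorem, every locally weakly efficient solution of $L$ is critical.

Suppose that $F$ is $C^1$ near $X$. We call $(x,s)$ *stationary* if $-\nabla(\lambda\cdot L)(x,s)$ is a Fréchet normal to $X\times R^m_+$ for some $\lambda\in\Sigma$. We call $x\in X_0$ a *KKT point* if $-\nabla(\lambda\cdot f+\mu\cdot g)(x)$ is a Fréchet normal to $X$ for some $\lambda\in\Sigma$ and $\mu\ge0$ with $\mu\cdot g(x)=0$. Fréchet normals to $X$ are orthogonal to the stratum, so stationary points are critical.

**Theorem 2.5** (exact penalization). *There is $c_0$ such that, for $c\ge c_0$, the Lagrangian $L$ defined by $p_{\Lambda^*,c}$ has the following properties.*

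(i) *For every $(x,s)$ there is $x'\in X_0$ with $f(x')+|y|^2e\le L(x,s)$.*

(ii) *$L$ is exact. Its weakly efficient solutions are precisely the pairs $(x,-g(x))$ with $x$ weakly efficient for* (MOP).

(iii) *Every critical point with $|y|<\delta$ has $y=0$. If $F$ is $C^1$ near $X$, the stationary points with $|y|<\delta$ are precisely the pairs $(x,-g(x))$ with $x$ a KKT point.*

(iv) *If $F$ is continuous, then $x^*\in X_0$ is strictly locally efficient for* (MOP) *if and only if $(x^*,-g(x^*))$ is strictly locally efficient for $L$.*

*Proof.* Put $\gamma=\gamma(K)$ and $c_0=1+\gamma+2K^2+\gamma/\delta+2R/\delta^2$.

(i) Suppose that $|y|<\delta$. Since $f(x)\in A(y)$, Lemma 2.3 and (5) give $z'\in A(0)$ with

$$L(x,s)\ge z'+(c-\gamma-2K^2)|y|^2e\ge z'+|y|^2e .$$

If $|y|\ge\delta$, then for any $x'\in X_0$,

$$L(x,s)\ge f(x')+(c|y|^2-\gamma|y|-2R)e\ge f(x')+|y|^2e .$$

(ii) By (i), a pair with $y\ne0$ is strictly dominated by $(x',-g(x'))$. Again by (i), a pair with $y=0$ that is dominated, or strictly dominated, is so by another pair with zero residual. On such pairs $L=f$.

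(iii) At a critical point with $|y|<\delta$, (3) gives $\hat\mu=\Lambda^*(w)^T\hat\lambda$. Then (6) yields $2c|y|\le\gamma|y|$, so $y=0$.

At $y=0$ we have $\hat\lambda=\lambda$ and $\hat\mu=\Lambda^*(f(x),0)^T\lambda$. Stationarity is then the KKT system with multipliers $(\lambda,\hat\mu)$. Conversely, the multipliers $(\lambda,\mu)$ of a KKT point lie in $\mathcal N(f(x),0)$. Hence $\mu=\hat\mu$ by (3), and $(x,-g(x))$ is stationary.

(iv) Sufficiency holds because $L(x,-g(x))=f(x)$ and $g$ is continuous. For necessity, choose $X'=\{x\in X:|x-x^*|\le\rho\}$ so that $x^*$ is its only feasible point with $f(x)\le f(x^*)$. By compactness, $(f(x^*),0)$ has a neighborhood $\Omega'\subset\Omega$ such that $x\in X'$ and $F(x)\le w\in\Omega'$ imply $|x-x^*|<\rho$. The nearest-point argument of Lemma 2.3 therefore applies to $F(X')+R^{l+m}_+$ within $\Omega'$.

For $(x,s)$ near $(x^*,-g(x^*))$, the integral curve from $(f(x),y)$ stays in $\Omega'$. Thus (i) holds with $x'\in X'$. If $L(x,s)\le f(x^*)$, it follows that $x'=x^*$ and $y=0$. Then $x$ is feasible and $f(x)\le f(x^*)$, so $x=x^*$ and $s=-g(x^*)$. $\square$

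**Corollary 2.6** (strong duality with attainment). *Every Lagrangian* (1) *satisfies $A(0)\subseteq L(X\times R^m_+)+R^l_+$. For the Lagrangian of Theorem* 2.5, *equality holds, and $L$ and* (MOP) *have the same efficient points.*

*Proof.* The inclusion follows from $p(z,0)=z$. The rest follows from parts (i) and (ii) of the theorem. $\square$

*Remark* 2.1. The functions of [15] are increasing and satisfy $p(z,y)\ge z$. If such a function is differentiable at $(z,0)$, then $D_yp(z,0)=0$, so it cannot carry a nonzero multiplier. This is why we retain only property (B).

## 3. Methods of multipliers

The multiplier field is not known in advance, and neither method below uses it. For a *target* $a\in R^l$, consider

$$v(a)=\min_{x\in X_0}\max_i\,(f_i(x)-a_i). \tag{7}$$

The solutions of (7) are weakly efficient. If $a$ is an efficient point, they are exactly the efficient solutions with value $a$. Thus these problems reach the whole front.

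Fix a penalty parameter $c$ and a bound $M$ on the multipliers, as in safeguarded methods [1].

**Algorithm A.** Set $\Lambda_1=0\in R^{l\times m}$. For $k=1,2,\dots$, perform these steps.

1. Find a global minimizer $(x_k,s_k)\in X\times R^m_+$ of
$$\max_i\,(f(x)+\Lambda_ky-a)_i+c|y|^2 .$$
Let $t_k$ be its value and $y_k$ its residual. Stop if $y_k=0$.

2. Take $\lambda_k\in\Sigma$, supported on the maximizing indices, such that $(x_k,s_k)$ is critical for $f+\Lambda_ky+c|y|^2e$ with weight $\lambda_k$. Put $\mu_k=\Lambda_k^T\lambda_k+2cy_k$.

3. Let $\Lambda_{k+1}$ minimize, over $|\Lambda|\le M$,
$$J_k(\Lambda)=|\Lambda|^2+\sum_{j=1}^k\frac{|\Lambda^T\lambda_j-\mu_j|^2}{|y_j|^2}.$$

The minimizer in step 1 exists because the function is lower semicontinuous in $(x,y)$ on the closed set $\{g(x)\le y\}$ and is coercive in $y$. The weight in step 2 is the usual multiplier of a finite minimax problem. The vector $\mu_k$ is the Hestenes–Powell update for that weight. Step 3 fits one matrix to all updates obtained so far.

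**Theorem 3.1** (uniform linear convergence). *Let $M\ge K$ and $\kappa=K\big(1+M+\sqrt l\,(M+K)\big)$. Suppose that*

$$c>\max\{\kappa,\ M/\delta+2R/\delta^2\}.$$

*Then, for every target $a\in R^l$ and every iteration $k$ that is performed,*

$$\min_{j\le k}|y_j|\le\sqrt{2l}\,\Big(\frac{\kappa}{c}\Big)^{k/l}. \tag{8}$$

*Moreover, $g(x_k)\le y_k$ and*

$$t_k\le v(a)\le t_k+(M+K)|y_k|,\qquad f(x_k)\le a+\big(v(a)+M|y_k|\big)e. \tag{9}$$

*Proof.* We first show that one matrix nearly fits all the updates. Comparison with feasible points gives $t_k\le v(a)$. Also $v(a)\le\max_i(f_i(x_k)-a_i)+2R$. Hence $c|y_k|^2\le M|y_k|+2R$, and so $|y_k|<\delta$.

Put $\tau_k=t_k-c|y_k|^2$ and $z_k=a+\tau_ke-\Lambda_ky_k$. Then $f(x_k)\le z_k$, with equality in the maximizing indices. In particular $z_k\in A(y_k)$. By Lemma 2.3, some point of $A(0)$ lies within $K|y_k|$ of $z_k$. Consequently,

$$v(a)-(M+K)|y_k|\le\tau_k\le t_k\le v(a).$$

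This proves (9). With $z^*=a+v(a)e$, it also gives

$$|z_k-z^*|\le\big(M+\sqrt l\,(M+K)\big)|y_k| .$$

By step 2, $x_k$ is a witness for $((z_k,y_k),(\lambda_k,\mu_k))$. Thus $\mu_k=\Lambda^*(z_k,y_k)^T\lambda_k$. The matrix $\bar\Lambda=\Lambda^*(z^*,0)$ therefore satisfies

$$|\bar\Lambda|\le K,\qquad|\bar\Lambda^T\lambda_k-\mu_k|\le\kappa|y_k|\quad\text{for every }k. \tag{10}$$

To prove (8), we may assume that $y_1,\dots,y_k$ are nonzero. Define

$$\alpha_j=\frac{\lambda_j}{|y_j|},\qquad G_j=I+\sum_{i\le j}\alpha_i\alpha_i^T,\qquad u_j=\alpha_j^TG_{j-1}^{-1}\alpha_j .$$

Let $m_j$ be the minimum of $J_j$ over $|\Lambda|\le M$, with $J_0(\Lambda)=|\Lambda|^2$. Take $|\Lambda|\le M$, and put $W=\Lambda-\Lambda_j$ and $Q=\operatorname{tr}(W^TG_{j-1}W)$. Since $\Lambda_j$ minimizes the quadratic $J_{j-1}$ over a convex set,

$$J_{j-1}(\Lambda)\ge m_{j-1}+Q .$$

The last term of $J_j(\Lambda)$ is $\rho^2$, where $\rho=\big|W^T\alpha_j-2cy_j/|y_j|\big|$. By the Cauchy–Schwarz inequality,

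$$2c\le|W^T\alpha_j|+\rho\le\sqrt{u_jQ}+\rho\le\sqrt{(1+u_j)(Q+\rho^2)} .$$

It follows that $m_j\ge m_{j-1}+4c^2/(1+u_j)$. On the other hand, (10) gives $m_k\le K^2+k\kappa^2\le2k\kappa^2$. Hence

$$\frac1k\sum_{j=1}^k\frac1{1+u_j}\le\frac{\kappa^2}{2c^2}.$$

Let $\varepsilon=\min_{j\le k}|y_j|\le1$. We have $\det G_j=(1+u_j)\det G_{j-1}$. Applying the arithmetic–geometric mean inequality twice, we obtain

$$\Big(\frac{2c^2}{\kappa^2}\Big)^k\le\prod_{j=1}^k(1+u_j)=\det G_k\le\Big(\frac{\operatorname{tr}G_k}{l}\Big)^l\le\Big(\frac{2k}{\varepsilon^2}\Big)^l .$$

Thus $\varepsilon^2\le2k\,2^{-k/l}(\kappa/c)^{2k/l}$. Since $k\,2^{-k/l}\le l$, this proves (8). $\square$

**Corollary 3.2.** *Fix $M$ and $c$ as in Theorem* 3.1, *and let $0<\varepsilon<1/2$. With $O(\varepsilon^{-(l-1)}\log(1/\varepsilon))$ subproblems one obtains a finite set $Y\subset X$ on which all $g_j\le\varepsilon$, such that every $\bar x\in X_0$ admits $x\in Y$ with $f(x)\le f(\bar x)+\varepsilon e$.*

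*Proof.* Take the targets from an $\varepsilon/4$-net of the orthogonal projection of $[-R,R]^l$ onto $e^\perp$. For each target, run Algorithm A until $M|y_k|\le\varepsilon/2$. If $a$ is within $\varepsilon/4$ of the projection of $f(\bar x)$, then $a+v(a)e\le f(\bar x)+(\varepsilon/2)e$. Now apply (8) and (9). $\square$

The second method updates a whole field and does not require global minimization.

**Algorithm B.** Choose $\Lambda_1\in\mathcal F_M$. For $k=1,2,\dots$, let $L_k$ be the Lagrangian defined by $p_{\Lambda_k,c}$, and perform these steps.

1. Take any critical point $(x_k,s_k)$ of $L_k$ with $\min_i(L_k(x_k,s_k))_i\le R$, and any corresponding weight $\lambda_k$.

2. Put $w_k=(f(x_k),y_k)$ and $(\hat\lambda_k,\hat\mu_k)=Dp_{\Lambda_k,c}(w_k)^T\lambda_k$.

3. Choose any $\Lambda_{k+1}\in\mathcal F_M$ with $\Lambda_{k+1}(w_j)^T\hat\lambda_j=\hat\mu_j$ for all $j\le k$.

Any critical point reached by descent from a feasible pair qualifies in step 1. Step 3 is a finite convex feasibility problem in the values $\Lambda_{k+1}(w_j)$. These values extend to a field by Kirszbraun's theorem, followed by projection onto the ball of radius $M$.

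**Theorem 3.3.** *Let $F$ be continuous, $M\ge K$, and $c>\gamma(M)/\delta+2R/\delta^2$. Then Algorithm B is well defined and $y_k\to0$. Suppose in addition that $X$ is convex, $F$ is $C^1$ near $X$, and each $(x_k,s_k)$ is stationary with weight $\lambda_k$. Then every accumulation point of $\{x_k\}$ is a KKT point.*

*Proof.* A minimizer of $\max_i(L_k)_i$ exists and qualifies in step 1. For any point chosen there, (5) gives $c|y_k|^2\le\gamma(M)|y_k|+2R$, so $|y_k|<\delta$. Hence $\hat\mu_k=\Lambda^*(w_k)^T\hat\lambda_k$, and $\Lambda^*$ is always admissible in step 3.

Put $W_k=\Lambda^*-\Lambda_k\in\mathcal F_{2M}$. By (6), $|W_k(w_k)^T\hat\lambda_k|\ge c|y_k|$. By step 3, $W_k(w_j)^T\hat\lambda_j=0$ for $j<k$. Therefore

$$c|y_k|\le2M|\hat\lambda_k|\,|w_k-w_j|+2M|\hat\lambda_k-\hat\lambda_j|\qquad(j<k).$$

The sequence $(w_k,\hat\lambda_k)$ is bounded, so it has no infinite uniformly separated subsequence. Thus $y_k\to0$.

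Finally, $\hat\lambda_k-\lambda_k\to0$ and $\{\hat\mu_k\}$ is bounded. The normal cone map of a closed convex set has closed graph, so the stationarity conditions pass to the limit and give the KKT system. $\square$

## 4. Existence of multiplier fields

We now prove Theorem 2.2. We use the following facts about tame sets [8]. They are stable under first-order definitions and admit tame choice functions. A tame map on an open set is $C^1$ on a dense open subset. A tame set with empty interior is nowhere dense and has lower dimension than the ambient space. We also need three published results.

(P) *Puiseux's theorem with parameters* [21]. Let $h$ be a bounded tame map on $U\times(0,1)$, where $U$ is open and nonempty. There are a ball $U'\subset U$, an integer $q\ge1$, and $\varepsilon>0$ such that $h(\theta,\sigma^q)$, $0<\sigma<\varepsilon$, extends analytically to $U'\times(-\varepsilon,\varepsilon)$.

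(S) *Lipschitz selection* [9, Theorem 1.1]. Assign a nonempty compact convex subset of $R^l$ to each point of a metric space. Suppose that every subset of at most $2^l$ points has a selection with Lipschitz constant at most $K_0$. Then there is a selection on the whole space with Lipschitz constant at most $K_0$ times a constant depending only on $l$.

(K) *Kergin interpolation* [16, 18]. Given $N$ nodes in $B$, possibly repeated, and $h\in C^{N-1}(B)$, there is a polynomial of degree less than $N$ that agrees with $h$ at the nodes, together with its first derivatives at repeated nodes. By the integral formula in [18], its coefficients are bounded by a constant times $\|h\|_{C^{N-1}}$. The constant does not depend on the nodes.

Let $Z\subset R^l$ be a compact cube. Let $\Phi:X\times R^d\to R^{l+m}$ be tame and $C^1$ on $S\times R^d$ for each stratum $S$, where $d=0$ is allowed. Write $\mathcal N_\omega$ for the sets $\mathcal N$ associated with $\Phi(\cdot,\omega)$.

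We call $(y_0,\omega_0)$ *$\rho$-good* if the following holds. Whenever $|\omega-\omega_0|<\rho$ and $w_i=(z_i,y_i)$, $1\le i\le2^l$, satisfy $z_i\in Z$ and $|y_i-y_0|<\rho$, there are matrices $V_i\in R^{l\times m}$ with

$$|V_i|\le\frac1\rho,\qquad|V_i-V_j|\le\frac{|w_i-w_j|}{\rho},\qquad\mu=V_i^T\lambda\ \text{ for all }(\lambda,\mu)\in\mathcal N_\omega(w_i). \tag{11}$$

A point is *good* if it is $\rho$-good for some $\rho>0$.

**Lemma 4.1.** *The good points form an open dense tame subset of $R^{m+d}$.*

*Proof.* The set is tame by its definition. It is open because every point within $\rho/2$ of a $\rho$-good point is $\rho/2$-good.

Suppose that a ball $U$ contains no good point. For $\theta=(y,\omega)\in U$ and $0<\rho<1$, choose tame maps $\tilde\omega(\theta,\rho)$ and $w_i(\theta,\rho)$ showing that $\theta$ is not $\rho$-good. These maps are bounded. By (P), after shrinking $U$ and substituting $\rho=\sigma^q$, they extend analytically across $\sigma=0$. At $\sigma=0$ we have $\tilde\omega=\omega$ and $y_i=y$.

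Each difference $w_i-w_j$ either vanishes identically or equals $\sigma^{k_{ij}}h_{ij}(\theta,\sigma)$, where $h_{ij}$ is analytic and $h_{ij}(\cdot,0)\not\equiv0$. Choose $\theta^*$ at which all these $h_{ij}(\theta^*,0)$ are nonzero. Write $D$ for differentiation in $\theta$. Near $(\theta^*,0)$ there is a constant $K'$ such that

$$|Dw_i|\le K',\qquad|D(w_i-w_j)|\le K'|w_i-w_j|. \tag{12}$$

At $\sigma=0$ we have $D\tilde\omega=(0,I)$ and $Dy_i=(I,0)$. Hence, near $(\theta^*,0)$, there is a unique $(m+d)\times m$ matrix $H$ with upper block $I$ and $D\tilde\omega\,H=0$. It is bounded, and $Dy_i\,H$ is close to $I$. Put

$$V_i=-(Dz_i\,H)(Dy_i\,H)^{-1}.$$

By (12), on a smaller neighborhood, $|V_i|\le K''$ and $|V_i-V_j|\le K''|w_i-w_j|$ for some constant $K''$. Fix a small $\sigma>0$ with $\sigma^{-q}>K''$. The two inequalities in (11) then hold for all $\theta$ near $\theta^*$.

We claim that, outside a nowhere dense set of such $\theta$,

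$$\nu^TDw_i\,H=0\qquad\text{for all }\nu\in\mathcal N_{\tilde\omega}(w_i). \tag{13}$$

Otherwise, on some open set we can choose a tame violating vector $\nu(\theta)$ and a tame witness $x(\theta)$. After shrinking this set, $x(\theta)$ is $C^1$ and lies in one stratum, and the support of $\nu(\theta)$ is constant. On that support, the components of $w_i$ equal those of $\Phi(x(\theta),\tilde\omega)$. The chain rule and (2) give

$$\nu^TDw_i=\nu^TD_\omega\Phi\,D\tilde\omega .$$

Multiplication by $H$ gives (13), a contradiction. This proves the claim.

Choose $\theta$ satisfying (13) for every $i$. For $\nu=(\lambda,\mu)$, equation (13) says that $\mu=V_i^T\lambda$. Thus (11) holds, contrary to the choice of $\tilde\omega$ and the $w_i$. $\square$

**Lemma 4.2.** *Let $f(X)\subset Z$ and $\rho>0$. Suppose that for each $j\le m$ and any $2^l$ points $w_i\in Z\times\{y:|y|<\rho\}$ there are $v_i\in R^l$ with*

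$$|v_i|\le\frac1\rho,\qquad|v_i-v_k|\le\frac{|w_i-w_k|}\rho,\qquad\mu_j=\lambda\cdot v_i\ \text{ for all }(\lambda,\mu)\in\mathcal N(w_i).$$

*Then* (MOP) *is regular.*

*Proof.* For each $j$, apply (S) to the sets

$$\{v:\ |v|\le1/\rho,\ \mu_j=\lambda\cdot v\text{ for all }(\lambda,\mu)\in\mathcal N(w)\}.$$

The selections are the columns of a bounded Lipschitz matrix function satisfying (3) for $z\in Z$ and $|y|<\rho$. Compose this function with the metric projection onto $Z\times\{|y|\le\rho/2\}$. For $|y|<\rho/2$, the projection changes only coordinates $z_i$ that are not values of $f_i$. The corresponding $\lambda_i$ vanish by (2), so witnesses remain witnesses. Thus (3) holds for all $z\in R^l$, with $\delta=\min\{1,\rho/2\}$. $\square$

*Proof of Theorem* 2.2. (i) Apply Lemma 4.1 with $d=0$, $\Phi=F$, and $Z\supset f(X)$. Let $E$ be the complement of the good set. For $u\notin E$, the columns of the matrices $V_i$ satisfy the hypothesis of Lemma 4.2 for $(f,g-u)$.

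(ii) Put $r_0=(l+1)2^{l+1}$. Given $F^0\in C^r$, choose $Z$ containing $f^0(B)$ in its interior. Approximate $F^0$ in $C^r$ by a polynomial map $P^0$. Let $\omega$ range over the polynomial maps of degree at most $\max\{r_0,\deg P^0\}$, and put $\Phi(x,\omega)=\omega(x)$. By Lemma 4.1 there is a $\rho$-good point $(y_0,P)$ as close as we wish to $(0,P^0)$. It suffices to prove that $F-(0,y_0)$ is regular for every $F$ sufficiently close to $P$ in $C^{r_0}$.

Fix $j$ and $2^l$ points $w_i$ with $z_i\in Z$ and $|y_i-y_0|<\rho$. The vectors $(\lambda,\mu_j)$ with $(\lambda,\mu)\in\mathcal N(w_i)$ span a subspace of $R^{l+1}$. Choose at most $l+1$ elements of $\mathcal N(w_i)$ that give a basis of this subspace, and a witness for each. There are at most $(l+1)2^l$ witnesses in total.

Apply (K) to $F-P$, using each witness twice, and call the interpolant $Q$. If $F$ is close enough to $P$, then $\omega=P+Q$ satisfies $|\omega-P|<\rho$, independently of the points chosen. The maps $F$ and $\omega$ have the same values and first derivatives at the witnesses. Hence the chosen elements lie in $\mathcal N_\omega(w_i)$.

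Let $v_i$ be the $j$th column of the matrix $V_i$ in (11). The equation $\mu_j=\lambda\cdot v_i$ holds for the chosen elements, and by linearity for all elements of $\mathcal N(w_i)$. Lemma 4.2, translated by $y_0$, completes the proof. $\square$

## 5. Smoother Lagrangians and ordinary multipliers

The first result shows that the smoothness in Theorem 2.5 cannot be raised to $C^2$. The obstruction is a projective invariant of a vertex of the front, in the spirit of Whitney's cross-ratio example [26].

**Theorem 5.1.** *Let $l\ge3$, $m\ge1$, and $X=[0,1]^{l+2}\times[-1,1]$. There is a nonempty $C^2$-open set of feasible problems with the following property. Suppose that $p(z,0)=z$, that $p$ is differentiable at all points $(z,0)$, and that $z\mapsto D_yp(z,0)$ is differentiable. Then there is an efficient solution $x$ such that $(x,-g(x))$ is not even locally weakly efficient for $L$.*

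*In particular, no $p$ of class $C^2$ is exact for these problems, and neither is any $p(z,y)=z+h(y)$ with $h(0)=0$ and $h$ differentiable at $0$.*

*Proof.* Choose $q_1,\dots,q_{l+2}$ on a moment curve in $e^\perp\cong R^{l-1}$. Translate them so that $0$ is interior to their convex hull. Since $l\ge3$, all of them are vertices. Any $l$ of them are affinely independent, so every facet has $l-1$ vertices.

Identify a facet with its index set $I$. Choose $b_I\in e^\perp$ such that $b_I\cdot q_j\le1$, with equality exactly for $j\in I$. For small $\rho>0$ put

$$v_j=q_j+\rho e,\qquad n_I=e-l\rho\,b_I .$$

Then $n_I$ has positive components, and $n_I\cdot v_j=l\rho(1-b_I\cdot q_j)$ vanishes for $j\in I$ and is positive otherwise. Any $l$ of the $v_j$ are linearly independent. For each $k$, the normals $n_I$ with $k\in I$ span $v_k^\perp$.

Write $x=(\xi,t)$, and define $F^\eta$ by

$$f=\sum_j\xi_jv_j-te+\eta\,\xi_{l+2}\,t\,e,\qquad g_1=t,\qquad g_2=\dots=g_m=-1 .$$

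Fix a small $\eta>0$, and let $F$ be sufficiently close to $F^\eta$ in $C^2$.

*Step* 1. We show that $\bar x$ is efficient if $g_1(\bar x)=0$ and $\bar\xi_j=0$ for all $j\notin I$, for some facet $I$. Let $J$ be the constant Jacobian of $(f,g_1)$ for $F^0$. For a direction $d=(d_1,\dots,d_{l+2},d_t)$ we claim that

$$Jd\le0,\quad d_j\ge0\ \ (j\notin I)\qquad\Longrightarrow\qquad d=0. \tag{14}$$

The last row gives $d_t\le0$. Multiplying the other rows by $n_I$ gives $d_t=0$ and $d_j=0$ for $j\notin I$. Then $\sum_{j\in I}d_jv_j$ is nonpositive and orthogonal to $n_I$, so it vanishes. Hence $d=0$.

By compactness, (14) also holds for all matrices near $J$. If $x$ is feasible and $f(x)\le f(\bar x)$, apply it to $d=x-\bar x$ and the average Jacobian on the segment. This gives $x=\bar x$.

*Step* 2. Suppose that all these solutions give locally weakly efficient solutions of $L$. Solve $g_1(\xi,t)=y_1$ for $t$ when $|y_1|\le1/2$, and let $\psi(\xi,y_1)$ be $f$ in these coordinates. Then $\psi$ is $C^2$-close to the objective of $F^\eta$. Take $s_1=0$ and $s_j=-g_j$ for $j\ge2$. Put

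$$\beta(z)=\partial_{y_1}p(z,0),\qquad b(\xi)=\partial_{y_1}\psi(\xi,0)+\beta(\psi(\xi,0)).$$

At $y_1=0$, the derivatives of $L$ in $\xi_j$ and $y_1$ are $\partial_j\psi$ and $b$, respectively.

Consider the face $\{\xi_j=0,\ j\notin I\}$ of the cube. At its relative interior points, these derivatives for $j\in I$ and $y_1$ cannot span $R^l$, since otherwise all components of $L$ could be decreased. Thus

$$b(\xi)\in\operatorname{span}\{\partial_j\psi(\xi,0):j\in I\}.$$

By continuity, this holds on the closed face.

On the $k$th coordinate axis, the intersection of these hyperplanes over $I\ni k$ is the line spanned by $\partial_k\psi$. Indeed, all of them contain this line, and $l-1$ of their normals are independent by closeness to $F^0$. Hence $b\wedge\partial_k\psi=0$ on that axis. Using two axes, we get $b(0)=0$. Differentiating along the $k$th axis at the origin gives

$$\big(\partial_k\partial_{y_1}\psi(0)+T\,\partial_k\psi(0)\big)\wedge\partial_k\psi(0)=0,\qquad k=1,\dots,l+2, \tag{15}$$

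where $T=D\beta(\psi(0))$. Subtracting a multiple of the identity, we may assume that $T$ is traceless.

*Step* 3. For $F=F^\eta$, the first $l+1$ equations in (15) say that $v_1,\dots,v_{l+1}$ are eigenvectors of $T$. Any $l$ of them are independent, so $T$ is scalar and hence zero. The last equation becomes $\eta\,e\wedge v_{l+2}=0$, which is false.

Thus, as a linear system for traceless $T$, (15) has an injective coefficient matrix and no solution. Equivalently, its augmented matrix has full column rank. This property persists for $F$ near $F^\eta$ in $C^2$, which contradicts Step 2. $\square$

By Theorems 2.2(ii) and 2.5, a generic $C^\infty$ problem in this open set has an exact Lagrangian of class $C^{1,1}$, although it has none of class $C^2$.

The next result explains why Algorithm A needs a matrix multiplier.

**Proposition 5.2.** *Let $l=2$, $m=1$, and $X=\{1,2\}\times[-1,1]^2$. There is a nonempty $C^1$-open set of feasible problems, each of which has a target $a$ such that*

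$$\inf_{x\in X,\ s\ge0}\Big\{\max_i(f_i(x)-a_i)+\mu y+cy^2\Big\}\le v(a)-\frac1{64c}$$

*for all $\mu\in R$ and all $c\ge1/4$.*

*Proof.* Write $x=(b,\xi,t)$, and start from $f=(\xi-bt,\,-b\xi-bt)$ and $g=t$. For $a=(\alpha,-\alpha)$ with $|\alpha|\le1/2$, the optimal values of (7) on the branches $b=1$ and $b=2$ are $0$ and $-\alpha/3$.

After a small $C^1$ perturbation, both objectives still decrease in $t$ and $g$ still increases in $t$. The minimizers on each branch therefore satisfy $g=0$. The branch values change uniformly little and are continuous in $\alpha$, so they coincide for some $\alpha$. Fix the corresponding target.

Start at a minimizer on branch $b$, take $s=0$, and change only $t$ so that $g=y$, where $|y|\le1/2$. Each objective changes by at most $-by+|y|/4$. Given $\mu$, choose $b$ with $|\mu-b|\ge1/2$, and take $y=-\operatorname{sign}(\mu-b)/(8c)$. The expression in braces is then at most

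$$v(a)-\frac{|y|}4+cy^2=v(a)-\frac1{64c}.\qquad\square$$

At this target, an ordinary multiplier gives a lower bound of accuracy $\varepsilon$ only if $c$ is at least of order $1/\varepsilon$. For a generic $C^\infty$ problem in the same open set, Algorithm A gives such a bound in $O(\log(1/\varepsilon))$ iterations with $c$ fixed.

## 6. Conclusions

For generic feasible problems on compact tame sets, we obtained a differentiable Lagrangian that is exact for the whole efficient set. We also obtained a method of multipliers that, with a fixed penalty parameter, converges linearly at every point of the front. With three or more objectives, such a Lagrangian must in general be nonlinear in the objective, and it cannot in general be of class $C^2$.

The thresholds for $M$ and $c$ depend on the problem, and we have not estimated them from the data. The linear rate concerns the best iterates and requires global subproblem solutions. We have not determined whether smoother exact Lagrangians exist generically for two objectives.
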